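# Only Geometric Discounting Makes Policy Optimization Easy for the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods find the optimal gain of a linear quadratic regulator when the stage costs are summed with equal or geometric weights. Other weights are common: 1) simulators truncate their roll outs, 2) episodes end at random times, 3) designers discount hyperbolically or penalize late errors. This work determines the weight sequences for which the guarantee survives, and they are exactly the geometric ones. For every other sequence, however close to geometric, there are systems with local minima that are worse than optimal by an arbitrary factor. Finding a near-optimal gain is then also NP-hard, even for stable systems with polynomially bounded parameters. For the cost truncated at any fixed horizon $\ell\ge2$, even approximation within an exponential factor is NP-hard. Throughout, the state is fully observed and the gain is unconstrained.

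## 1 Introduction

The linear quadratic regulator (LQR) is the standard test case for the theory of policy gradient methods in continuous control. Fazel, Ge, Kakade and Mesbahi (2018) proved that its cost, though non-convex in the feedback gain, is gradient dominated, and that gradient descent approaches the optimal gain in polynomially many steps.

Their model free algorithm never evaluates this cost. It runs one constant gain for $\ell$ steps and adds up the stage costs, with $\ell$ so large that the difference is an error term. The truncated sum is nevertheless an objective in its own right, as is any other weighted sum of the stage costs.

This work asks for which weights the global convergence theory holds on every system, and gives a complete answer.

### 1.1 The time-weighted control problem

An *instance* consists of a stabilizable pair $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times k}$ and positive definite matrices $Q$, $R$ and $\Sigma_0=\mathbb E\,x_0x_0^\top$. A gain $K\in\mathbb R^{k\times d}$ generates

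$$x_{t+1}=Ax_t+Bu_t,\qquad u_t=-Kx_t,\qquad c_t(K)=\mathbb E\,[x_t^\top Qx_t+u_t^\top Ru_t].$$

A *weight sequence* $w=(w_0,w_1,\dots)$ is nonnegative and not identically zero. The problem is to minimize

$$C_w(K)=\sum_{t\ge0}w_t\,c_t(K)\in[0,\infty]$$

over all gains. Write $C_w^*$ for the infimum. Call $w$ *geometric* if $w_{t+1}=\gamma w_t$ for some $\gamma\ge0$ and all $t$.

The usual LQR cost has $w_t\equiv1$. Non-geometric examples include:

- a roll out of fixed length $\ell\ge2$, where $w_t=\mathbf 1\{t<\ell\}$;
- a roll out of independent random length $T\ge 1$ that is not geometrically distributed, where $w_t=\Pr(T>t)$;
- hyperbolic discounting, $w_t=1/(1+t)$, and quasi-hyperbolic discounting (Laibson, 1997);
- the time-multiplied criterion $w_t=t$.

### 1.2 Contributions of this work

- (Landscape) If $w$ is not geometric, then local minima can be worse than optimal by an arbitrary factor. Two inputs suffice, and the number of states depends only on $w$.
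- (Complexity) If $w$ is rational and not geometric, then minimizing $C_w$ to inverse polynomial accuracy is NP-hard. In the hard instances $K=0$ is stabilizing, and the problem dependent quantities in the bounds of Fazel et al. are polynomial in $d$. Unless P = NP, no algorithm has a polynomial time guarantee of their form, even with a known model.
- (Finite horizon) For each fixed $\ell\ge2$ and each constant $c$, it is NP-hard to approximate the best $\ell$-step cost of a constant gain within a factor $2^{d^c}$.

Here $w$ is fixed first and the instance second. There is therefore no conflict with Fazel et al., who choose the roll out length after the instance.

### 1.3 Related work

**Global convergence.** Bhandari and Russo (2024) trace the benign landscape of LQR to the closure of linear policies under policy improvement. Geometric discounting is equivalent to damping the dynamics, a fact that Perdomo, Umenberger and Simchowitz (2021) use to find stabilizing gains. For finite horizons, Hambly, Xu and Yang (2021) and Zhang and Başar (2023) obtain global convergence with a separate gain for each time step.

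**Constant gains with other weights.** Such design problems are old; see Kleinman, Fortmann and Athans (1968) and Man and Smith (1969). Razin et al. (2024) study the implicit bias of policy gradient for a constant gain on a finite horizon. I know of no earlier hardness result for these problems, and of no classification of the weights.

**Hardness in linear control.** The classical negative results restrict the gain by entry bounds, output feedback or a sparsity pattern (Blondel and Tsitsiklis, 1997; Fu, 2004; Feng and Lavaei, 2019). The gain here is unrestricted.

**Time consistency and signaling.** Strotz (1955) showed that exponential discounting is the only time consistent kind; see Feinberg and Shwartz (1994) for related effects in Markov decision processes. This explains why dynamic programming does not produce the best constant gain, but it does not determine the landscape or the complexity.

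The main construction below rewards the controller for signaling to itself through the plant. That idea comes from Witsenhausen (1968), and signaling and imperfect recall are known sources of hardness in discrete problems (Papadimitriou and Tsitsiklis, 1986; Koller and Megiddo, 1992). The use of unequal penalties to reduce a rotational symmetry to a choice of signs appears in work on linear autoencoders (Bao et al., 2020).

## 2 Preliminaries and Background

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\mu=\sigma_{\min}(\Sigma_0)$. Constants in $O(\cdot)$ depend only on $w$. Local minima are understood to have finite cost.

### 2.1 Review: geometric weights

Let $C$ be the cost for $w_t\equiv1$, let $K^*$ minimize it, and let $\Sigma_K=\mathbb E\sum_tx_tx_t^\top$.

**Lemma 1.** (Fazel et al., 2018, Corollary 5 and Theorem 7) *If $C(K)$ is finite, then*

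$$C(K)-C(K^*)\le\frac{\|\Sigma_{K^*}\|}{\mu^2\sigma_{\min}(R)}\|\nabla C(K)\|_F^2 .$$

*From any $K_0$ of finite cost, gradient descent with a suitable constant stepsize reaches cost $C(K^*)+\varepsilon$ in a number of steps polynomial in $\log(1/\varepsilon)$, $C(K_0)$, $\|A\|$, $\|B\|$, $\|R\|$, $\|Q^{-1}\|$, $\|R^{-1}\|$ and $1/\mu$.*

If $w_t=w_0\gamma^t$, then $C_w/w_0$ is the cost $C$ of the system $(\sqrt\gamma A,\sqrt\gamma B)$. So Lemma 1 covers all geometric weights.

### 2.2 Non-geometric weights

Let $h$ be the first index with $w_h>0$.

**Lemma 2.** (Two lags) *If $w$ is not geometric, there are $0\le i<j$ with $w_iw_{j+1}\ne w_jw_{i+1}$.*

*Proof.* Otherwise $w_hw_{t+1}=w_tw_{h+1}$ for all $t$, so $w$ is geometric with $\gamma=w_{h+1}/w_h$. ∎

Fix such $i$ and $j$. For $t\in\{0,1\}$ the number $\alpha_t=w_{t+i}+w_{t+j}$ is then positive. Put $\theta_t=w_{t+j}/\alpha_t$ and $\beta_t=w_{t+i}w_{t+j}/\alpha_t$. Completing the square gives

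$$w_{t+i}\|v\|^2+w_{t+j}\|v-p\|^2=\alpha_t\|v-\theta_tp\|^2+\beta_t\|p\|^2, \tag{1}$$

and

$$\Delta:=\theta_1-\theta_0=\frac{w_iw_{j+1}-w_jw_{i+1}}{\alpha_0\alpha_1}\ne0 .$$

Thus, if an action $v$ is paid for after $i$ steps and its error $v-p$ after $j$ steps, the best action at time 0 differs from the best action at time 1.

## 3 The (non-convex) Optimization Landscape

This section builds a family of instances around that disagreement.

A *delay line* of length $q\ge1$, fed by a signal $f_t\in\mathbb R^n$, has states $z^1,\dots,z^q$ with $z^1_{t+1}=f_t$ and $z^{s+1}_{t+1}=z^s_t$. Its output is $z^q_t$. A line of length 0 has no states, and its output is $f_t$.

**The relay system.** The parameters are matrices $D,H\in\mathbb R^{n\times n}$, with $D$ invertible, and scalars $r,\nu,\sigma,\delta>0$.

- The control is $u_t=(m_t,v_t)\in\mathbb R^{2n}$.
- The state is $x_t=(\xi_t,p_t,y_t,z_t)$, where
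$$\xi_{t+1}=0,\qquad p_{t+1}=D\xi_t/\Delta,\qquad y_{t+1}=D(m_t+H\xi_t).$$
- The block $z_t$ consists of three delay lines. They have lengths $h$, $i$, $j$ and are fed by $m_t$, $v_t$, $v_t-p_t$ respectively.
- The stage cost is $\delta(\|x_t\|^2+\|u_t\|^2)$ plus the squared norms of the three outputs, the first of them multiplied by $r$.
- $\Sigma_0=\operatorname{diag}(I,\sigma^2I,\nu I,\sigma^2I)$.

Since $j\ge1$, the stage cost has the required form, with $Q$ and $R$ diagonal and positive definite. The matrix $A$ is nilpotent, and $d=(3+h+i+j)n$.

For an arbitrary gain $K$, name some of its blocks by writing

$$m_t=(V-H)\xi_t+(\text{terms in }p_t,y_t,z_t),\qquad v_t=G\xi_t+(\theta_0I+L)p_t+Ny_t+Zz_t .$$

For invertible $V$, let $K[V]$ be the particular gain

$$m_t=(V-H)\xi_t,\qquad v_t=\theta_0p_t+DV^{-1}D^{-1}y_t .$$

**Lemma 3.** (Cost of the relay system) *Let*

$$J=n\sigma^2\Big(\beta_0+\sum_{t<i}w_t+\sum_{t<j}w_t\Big)+\beta_1\|D\|_F^2/\Delta^2 .$$

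*The sublevel sets of $C_w$ are compact, and every gain satisfies*

$$\begin{aligned}C_w(K)\ge J&+w_hr\|V-H\|_F^2+\alpha_1\|NDV-D+\mathcal E\|_F^2\\&+\alpha_0\big(\nu\|N\|_F^2+\|G\|_F^2+\sigma^2\|L\|_F^2+\sigma^2\|Z\|_F^2\big)\end{aligned}\tag{2}$$

*for a matrix $\mathcal E$ with*

$$\|\mathcal E\|_F\le\|L\|_F\|D\|/|\Delta|+\|Z\|_F\big(\|V-H\|_F+2\|G\|_F\big). \tag{3}$$

*The closed loop of $K[V]$ is nilpotent, and*

$$C_w(K[V])=J+w_hr\|V-H\|_F^2+\alpha_0\nu\|DV^{-1}D^{-1}\|_F^2+\delta\,e(V), \tag{4}$$

*where $e(V)=\sum_tw_t\,\mathbb E(\|x_t\|^2+\|u_t\|^2)$ is finite and does not depend on $\delta$.*

A constant gain cannot tell from $p$ alone whether the time is 0 or 1. The gain $K[V]$ works around this by announcing a late arrival of $p$ through $y$, using $V$ as a code. In one dimension either sign of $V$ will do, while $V=0$ carries no information. This creates a barrier between the two signs.

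In $n$ dimensions there are $n$ signs to choose, and $H$ can make them interact.

**Lemma 4.** (Cuts) *Take a graph on $\{1,\dots,n\}$ whose maximum cut has $\mathrm{mc}$ edges. Let $\lambda_a=1+a/n$, $\Lambda=\operatorname{diag}(\lambda_a)$ and $g_{ab}=|\lambda_a/\lambda_b-\lambda_b/\lambda_a|$. Set $H_{ab}=n^{-10}g_{ab}$ if $ab$ is an edge, and $H_{ab}=0$ otherwise. Then the function*

$$\phi(V)=\|V-H\|_F^2+\|\Lambda V^{-1}\Lambda^{-1}\|_F^2$$

*on invertible matrices satisfies*

$$\inf\phi=2n+\tfrac12\|H\|_F^2-8n^{-20}\,\mathrm{mc}+O(n^{-21}).$$

Both lemmas are proved in Appendix A.

## 4 Main Results

### 4.1 Local search

**Theorem 5.** (Landscape dichotomy) *Let $w$ be a weight sequence.*

- *Geometric case: on every instance, every local minimum of $C_w$ is global.*
- *Non-geometric case: for every $M>1$ there is an instance with two inputs, $3+h+i+j$ states and nilpotent $A$, on which $C_w$ has a local minimum of cost at least $MC_w^*$. Moreover, there is a stabilizing $K_0$ such that the cost stays at least $MC_w^*$ along every continuous path from $K_0$ on which it does not increase.*

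*Proof.* The geometric case follows from Lemma 1, since the gains of finite cost then form an open set.

For the other case, take the relay system with $n=1$ and $D=H=\sigma=1$. Then $J$ depends only on $w$.

By (3), there is an $\eta>0$, depending only on $w$, such that $V=0$ and $G^2+L^2+\|Z\|^2\le\eta$ imply $|\mathcal E|\le1/2$. Put $b=\min(\alpha_0\eta,\alpha_1/4)$. Whatever $r,\nu,\delta$ are, (2) gives

$$C_w(K)\ge J+w_hr+b\quad\text{if }V=0,\qquad\qquad C_w(K)\ge w_hr\quad\text{if }V\le0 .$$

Now choose, in this order:

1. $r$ with $w_hr\ge M(J+b)$;
2. $\tau\in(0,1)$ with $w_hr(1+\tau)^2\le w_hr+b/4$;
3. $\nu$ with $\alpha_0\nu/\tau^2\le b/4$;
4. $\delta$ with $\delta\max(e(1),e(-\tau))\le b/4$.

By (4), $C_w^*\le C_w(K[1])\le J+b$. So every gain in the half-space $\{V\le0\}$ costs at least $MC_w^*$.

The gain $K_0=K[-\tau]$ is stabilizing and lies in this half-space. By (4) it costs at most $J+w_hr+3b/4$, which is less than the cost anywhere on the boundary $\{V=0\}$. Hence no path of non-increasing cost from $K_0$ leaves the half-space.

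Since sublevel sets are compact, $C_w$ attains its minimum over the half-space. The minimizer has $V<0$, so it is a local minimum in the space of all gains. ∎

When $w$ is close to geometric, it can be far better to optimize the nearby geometric objective than to descend on $C_w$.

**Proposition 6.** (Nearly geometric weights) *Suppose $\gamma^t\le w_t\le\kappa\gamma^t$ for all $t$, with $\gamma>0$, and that $C_w^*$ is finite. The optimal gain $K_\gamma$ for the weights $\gamma^t$ satisfies*

$$C_w(K_\gamma)\le\frac{(1+\kappa)^2}{4\kappa}\,C_w^* .$$

For example, let $w=(1.01,1,1,\dots)$. The ordinary LQR gain is within a factor $1.00003$ of optimal on every instance. Yet on systems with four states, the gradient flow of $C_w$ can miss the optimum by an arbitrary factor. The proposition is proved in Appendix D.

### 4.2 Arbitrary algorithms

**Theorem 7.** (Hardness) *Fix a non-geometric weight sequence $w$ with rational entries. The input is an instance with rational data.*

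- *General case: it is NP-hard to compute $C_w^*$ within additive error $d^{-20}$, and NP-hard to find a gain of cost at most $C_w^*+d^{-20}$. This holds even when $A$ is nilpotent and each of $\|A\|$, $\|B\|$, $\|Q^{\pm1}\|$, $\|R^{\pm1}\|$, $\|\Sigma_0^{\pm1}\|$ and $C_w(0)$ is $O(d^{70})$.*
- *Finite horizon case: if $w$ has finite support, then for every positive integer $c$ it is NP-hard to approximate $C_w^*$ within a factor $2^{d^c}$.*

The second part uses exponentially large numbers of polynomial bit length. By Proposition 6, it cannot extend to all non-geometric weights unless P = NP.

**Proof Sketch.** The full proofs are in Appendices B and C.

1. In the general case, a large $\sigma$ forces $L$ and $Z$ to be nearly zero, and a large $D$ forces nearly exact decoding. The cost then reduces to $J+\phi(V)$, and Lemma 4 gives a reduction from MAX-CUT.
2. In the finite horizon case, rescaling the dynamics makes the last stage dominate. A heavy input penalty at that stage forces a block of the closed loop to solve a polynomial matrix equation. The $2^n$ solutions of this equation encode the subsets in SUBSET SUM.

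## 5 Conclusions and Discussion

Geometric weights are known to be the only time consistent ones. This work shows that they are also the only weights under which local search over constant gains succeeds on every LQR instance and, if P ≠ NP, the only rational weights under which the best constant gain can be found efficiently. In particular, among independent random roll out lengths, only the memoryless ones preserve the landscape on every system.

**The role of the clock.** The difficulty comes from using one gain at all times. With a gain for each step, the finite horizon problem is solved by the Riccati recursion.

**Open Problems.**

- Approximation: is some constant factor NP-hard to achieve for every non-geometric $w$? Is any constant factor achievable for hyperbolic discounting?
- Few inputs: Theorem 5 uses two inputs, and Theorem 7 uses a growing number. The single input case is not settled here.

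## References

B. Anderson and J. Moore. *Optimal Control: Linear Quadratic Methods*. Prentice-Hall, 1990.

X. Bao, J. Lucas, S. Sachdeva and R. Grosse. Regularized linear autoencoders recover the principal components, eventually. *NeurIPS*, 2020.

J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Oper. Res.*, 2024.

V. Blondel and J. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 1997.

M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018. arXiv:1801.05039.

E. Feinberg and A. Shwartz. Markov decision models with weighted discounted criteria. *Math. Oper. Res.*, 1994.

H. Feng and J. Lavaei. On the exponential number of connected components for the feasible set of optimal decentralized control problems. *ACC*, 2019.

M. Fu. Pole placement via static output feedback is NP-hard. *IEEE Trans. Automat. Control*, 2004.

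M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

I. Gohberg, P. Lancaster and L. Rodman. *Matrix Polynomials*. Academic Press, 1982.

B. Hambly, R. Xu and H. Yang. Policy gradient methods for the noisy linear quadratic regulator over a finite horizon. *SIAM J. Control Optim.*, 2021.

D. Kleinman, T. Fortmann and M. Athans. On the design of linear systems with piecewise-constant feedback gains. *IEEE Trans. Automat. Control*, 1968.

D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games Econom. Behav.*, 1992.

D. Laibson. Golden eggs and hyperbolic discounting. *Quart. J. Econ.*, 1997.

F. Man and H. Smith. Design of linear regulators optimal for time-multiplied performance indices. *IEEE Trans. Automat. Control*, 1969.

C. Papadimitriou and J. Tsitsiklis. Intractable problems in control theory. *SIAM J. Control Optim.*, 1986.

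J. Perdomo, J. Umenberger and M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. *NeurIPS*, 2021.

N. Razin, Y. Alexander, E. Cohen-Karlik, R. Giryes, A. Globerson and N. Cohen. Implicit bias of policy gradient in linear quadratic control: extrapolation to unseen initial states. arXiv:2402.07875, 2024.

R. Strotz. Myopia and inconsistency in dynamic utility maximization. *Rev. Econ. Stud.*, 1955.

G. Watson. Serial correlation in regression analysis I. *Biometrika*, 1955.

H. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 1968.

X. Zhang and T. Başar. Revisiting LQR control from the perspective of receding-horizon policy gradient. arXiv:2302.13144, 2023.

## Appendix A. Analysis: the landscape

### A.1 Proof of Lemma 3

A line of length $q$ outputs its initial contents at times $t<q$, and $f_{t-q}$ afterwards. The weighted cost of its output is therefore

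$$n\sigma^2\sum_{t<q}w_t+\sum_{t\ge0}w_{t+q}\,\mathbb E\|f_t\|^2 .$$

For $q=h$ the first sum vanishes. So, apart from the term multiplied by $\delta$, the cost $C_w(K)$ equals

$$n\sigma^2\Big(\sum_{t<i}w_t+\sum_{t<j}w_t\Big)+\sum_{t\ge0}\mathbb E\Big[rw_{t+h}\|m_t\|^2+w_{t+i}\|v_t\|^2+w_{t+j}\|v_t-p_t\|^2\Big].$$

Drop the $\delta$ term, the terms with $t\ge2$, and the term in $m_1$. All of these are nonnegative. Apply (1), using $\mathbb E\|p_0\|^2=n\sigma^2$ and $\mathbb E\|p_1\|^2=\|D\|_F^2/\Delta^2$, to get

$$C_w(K)\ge J+w_hr\,\mathbb E\|m_0\|^2+\alpha_0\,\mathbb E\|v_0-\theta_0p_0\|^2+\alpha_1\,\mathbb E\|v_1-\theta_1p_1\|^2. \tag{5}$$

Since $\Sigma_0\succ0$, the right side tends to infinity with $\|K\|$. As a sum of nonnegative polynomials, $C_w$ is lower semicontinuous. Its sublevel sets are therefore compact.

The blocks of $x_0$ are uncorrelated, so $\mathbb E\|m_0\|^2\ge\|V-H\|_F^2$ and

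$$\mathbb E\|v_0-\theta_0p_0\|^2=\|G\|_F^2+\sigma^2\|L\|_F^2+\nu\|N\|_F^2+\sigma^2\|Z\|_F^2 .$$

The coefficients of $\xi_0$ in $\xi_1$, $p_1$ and $y_1$ are $0$, $D/\Delta$ and $DV$. Its coefficient in $z_1$ is a matrix $T$ whose nonzero blocks are among $V-H$, $G$, $G$. Hence its coefficient in $v_1-\theta_1p_1$ is

$$(L-\Delta I)D/\Delta+NDV+ZT=NDV-D+\mathcal E,\qquad\mathcal E=LD/\Delta+ZT .$$

Substituting in (5) proves (2) and (3).

Under $K[V]$, both $\xi_t$ and $m_t$ vanish for $t\ge1$, and $p_t,y_t,v_t$ vanish for $t\ge2$. So $x_t=0$ for $t\ge2+\max(h,j)$, and the only nonzero term dropped in (5) is $\delta e(V)$. Finally, $v_1=\theta_0p_1+D\xi_0=\theta_1p_1$. This proves (4). ∎

### A.2 Proof of Lemma 4

Assume $n$ is large and put $\varepsilon=n^{-10}$. For $a\ne b$ one has $1/n\le g_{ab}\le3/2$, so $\|H\|_F=O(\varepsilon n)$. Write

$$\phi(V)=2n+\|H\|_F^2+\psi(V)-2\langle H,V\rangle,\qquad\psi(V)=\|V\|_F^2+\|\Lambda V^{-1}\Lambda^{-1}\|_F^2-2n .$$

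A *sign matrix* is a matrix $S=\operatorname{diag}(s_a)$ with $s_a=\pm1$. Every sign matrix has $\psi(S)=\langle H,S\rangle=0$.

**Lemma 8.** (Rigidity) *The function $\psi$ is nonnegative. If $\psi(V)\le1$, then $\|V-S\|_F=O(n\sqrt{\psi(V)})$ for some sign matrix $S$.*

*Proof.* Let $N=\Lambda V^{-1}\Lambda^{-1}$. The $2n$ singular values $\varsigma$ of $V$ and $N$ have product 1, so

$$\psi=\sum(\varsigma^2-1-2\log\varsigma)\ge\sum(\varsigma-1)^2 .$$

Thus there are orthogonal matrices $U,U'$ with $\|V-U\|_F\le\sqrt\psi$ and $\|N-U'\|_F\le\sqrt\psi$.

Since $N\Lambda V=\Lambda$ and $\|N\|,\|\Lambda\|\le2$, it follows that $\|U'\Lambda U-\Lambda\|_F=O(\sqrt\psi)$. Comparing the Gram matrices of $U'\Lambda U$ and $\Lambda$ gives

$$\|\Lambda^2U-U\Lambda^2\|_F=\|U^\top\Lambda^2U-\Lambda^2\|_F=O(\sqrt\psi).$$

The entries of the commutator are $(\lambda_a^2-\lambda_b^2)U_{ab}$, and $|\lambda_a^2-\lambda_b^2|\ge2/n$ for $a\ne b$. So the off-diagonal part of $U$ has Frobenius norm $O(n\sqrt\psi)$. On the diagonal,

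$$(1-|U_{aa}|)^2\le1-U_{aa}^2=\sum_{b\ne a}U_{ab}^2 .$$

Choosing $s_a$ with $s_aU_{aa}\ge0$ completes the proof. ∎

**Localization.** Only matrices with $\phi(V)\le\phi(I)$ matter for the infimum. Such a $V$ has $\|V\|_F=O(\sqrt n)$ and $\psi(V)\le2\langle H,V\rangle\le1$. With $S$ from Lemma 8,

$$\psi\le2\langle H,V-S\rangle=O(\varepsilon n^2\sqrt\psi).$$

Hence $\sqrt\psi=O(\varepsilon n^2)$, and $V=S(I+X)$ with $\|X\|_F=O(\varepsilon n^3)=O(n^{-7})$.

**Expansion.** Let $S$ be any sign matrix and $\|X\|_F\le1/2$. The matrix $S$ is orthogonal and commutes with $\Lambda$, so $\psi(S(I+X))=\psi(I+X)$. Substituting $(I+X)^{-1}=I-X+X^2-X^3(I+X)^{-1}$, the linear terms cancel and

$$\psi(S(I+X))=\|X\|_F^2+\|\Lambda X\Lambda^{-1}\|_F^2+2\operatorname{Tr}X^2+O(\|X\|_F^3).$$

Up to this cubic error, $\psi(V)-2\langle H,V\rangle$ equals

$$4\sum_aX_{aa}^2+\sum_{a<b}\Big[\chi_{ab}^\top\Omega_{ab}\chi_{ab}-2H_{ab}\,(s_a,s_b)\,\chi_{ab}\Big], \tag{6}$$

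where

$$\chi_{ab}=\begin{pmatrix}X_{ab}\\X_{ba}\end{pmatrix},\qquad\Omega_{ab}=\begin{pmatrix}1+\lambda_a^2/\lambda_b^2&2\\2&1+\lambda_b^2/\lambda_a^2\end{pmatrix}.$$

The matrix $\Omega_{ab}$ has determinant $g_{ab}^2$ and trace $g_{ab}^2+4$, so it is positive definite. For a non-edge, the bracket in (6) has minimum 0, attained at $\chi_{ab}=0$. For an edge, its minimum is

$$-H_{ab}^2\,\frac{g_{ab}^2+4-4s_as_b}{g_{ab}^2}=-H_{ab}^2-4\varepsilon^2(1-s_as_b),$$

attained at a point with $\|\chi_{ab}\|=O(\varepsilon/g_{ab})=O(\varepsilon n)$.

So (6) has minimum $-\frac12\|H\|_F^2-8\varepsilon^2\operatorname{cut}(s)$, where $\operatorname{cut}(s)$ counts the edges with $s_a\ne s_b$. The minimizer has $\|X\|_F=O(\varepsilon n^2)$.

The cubic error is $O(n^{-21})$ both at this minimizer and at every $V$ with $\phi(V)\le\phi(I)$. Taking a maximum cut gives the claimed upper bound on $\inf\phi$, and localization gives the matching lower bound. ∎

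## Appendix B. Analysis: hardness for general weights

This section proves the first part of Theorem 7. The reduction is from MAX-CUT on unweighted graphs, which is NP-hard (Garey and Johnson, 1979).

Given a graph on $n$ vertices, with $n$ large, take $\Lambda$ and $H$ from Lemma 4. Build the relay system with

$$\sigma=n^{23},\qquad D=\sigma\Lambda,\qquad r=1/w_h,\qquad\nu=1/\alpha_0,\qquad\delta=n^{-70}.$$

The data and $J$ are rational and computable in polynomial time. The norms listed in the theorem are $O(n^{70})$, and $C_w(0)=O(n\sigma^2)$.

**Upper bound.** Suppose $\phi(V)\le3n$. Under $K[V]$, each of $x_0$, $m_0$, $v_0$, $p_1$, $y_1$ and $v_1=\theta_1p_1$ has second moment $O(n\sigma^2)$. Only boundedly many stages are nonzero, so $e(V)=O(n\sigma^2)$. By (4),

$$C_w(K[V])=J+\phi(V)+O(n^{-23}). \tag{7}$$

**Lower bound.** Suppose $C_w(K)\le J+3n$. By (2),

$$\|V-H\|_F,\ \|N\|_F,\ \|G\|_F=O(\sqrt n),\qquad\|L\|_F,\ \|Z\|_F=O(\sqrt n/\sigma).$$

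Then (3) gives $\|\mathcal E\|_F=O(\sqrt n)$, and (2) in turn gives $\|NDV-D\|_F=O(\sqrt n)$.

So $NDV=(I+F)D$ with $\|F\|=O(\sqrt n/\sigma)$. It follows that $V$ is invertible and $\Lambda V^{-1}\Lambda^{-1}=(I+F)^{-1}N$. Using (2) once more,

$$\phi(V)\le\|V-H\|_F^2+\|N\|_F^2+O(n^{3/2}/\sigma)\le C_w(K)-J+O(n^{-21}). \tag{8}$$

**Conclusion.** Combining (7), (8) and Lemma 4,

$$C_w^*=J+2n+\tfrac12\|H\|_F^2-8n^{-20}\,\mathrm{mc}+O(n^{-21}).$$

Since $d\ge n$, an estimate of $C_w^*$ within $d^{-20}$ determines the integer $\mathrm{mc}$.

Given instead a gain of cost at most $C_w^*+d^{-20}$, read off $V$ and compute $\phi(V)$. By (7) and (8), this value is within $n^{-20}+O(n^{-21})$ of $\inf\phi$, which again determines $\mathrm{mc}$. ∎

## Appendix C. Analysis: the finite horizon case

This section proves the second part of Theorem 7. Let $\ell-1$ be the last index with positive weight. Since $w$ is not geometric, $\ell\ge2$.

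The reduction is from SUBSET SUM, which is NP-hard (Garey and Johnson, 1979). Its input consists of positive integers $a_1,\dots,a_n$ and $T$, with $n\ge2$, and it asks whether some of the $a_q$ sum to $T$. The construction uses solvents of a matrix polynomial, in the sense of Gohberg, Lancaster and Rodman (1982).

### C.1 The instance

Put $b_q=q(1+\sum_{q'}a_{q'})$ for $q<n$, and $b_n=-T-\sum_{q<n}b_q$. The $2n$ integers $b_q$ and $b_q+a_q$ are distinct. Let $\bar a$ be the largest of their absolute values. The polynomials

$$\pi_q(\lambda)=(\lambda-b_q)^{\ell-1}(\lambda-b_q-a_q)$$

are pairwise coprime. The answer to SUBSET SUM is yes exactly when one root of each $\pi_q$ can be chosen so that the chosen roots sum to zero.

Write $\operatorname{diag}(\pi_q(\lambda))=\sum_{s=0}^{\ell}P_s\lambda^s$, so that $P_\ell=I$. The state is $x_t=(y_t,\dots,y_{t-\ell+1})$ with $y_t\in\mathbb R^n$, so $d=n\ell$. The dynamics are

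$$\sum_{s=0}^{\ell}P_s\,y_{t-\ell+1+s}=u_t .$$

This system is controllable. Its gains correspond bijectively to the closed loops

$$y_{t+1}=Xy_t+\sum_{s=1}^{\ell-1}X_sy_{t-s}.$$

Let $\delta=2^{-d^c}/(32n\ell\bar a^{2\ell})$, and let $\sigma\ge1$ be chosen below. With $\mathbf 1$ the all-ones vector, set

$$x_t^\top Qx_t=(\mathbf 1^\top y_{t-\ell+2})^2+\delta\|x_t\|^2,\qquad R=\sigma^2I,$$

$$\Sigma_0=\operatorname{diag}(\mathbf 1\mathbf 1^\top+\delta I,\ \sigma^2I,\dots,\sigma^2I).$$

The last stage cost is

$$c_{\ell-1}=\mathbb E\Big[(\mathbf 1^\top y_1)^2+\delta\sum_{s=0}^{\ell-1}\|y_s\|^2+\sigma^2\Big\|\sum_{s=0}^{\ell}P_sy_s\Big\|^2\Big]. \tag{9}$$

### C.2 The last stage

**Lemma 9.** (Gap) *There is a $\sigma$ of polynomial bit length for which the following holds. If the answer is yes, some gain has $c_{\ell-1}\le\frac3{32}2^{-d^c}$. If the answer is no, every gain has $c_{\ell-1}>1/4$.*

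*Proof.* If the answer is yes, let $X$ be the diagonal matrix of the chosen roots, and let every $X_s$ be zero. Then $y_s=X^sy_0$, $\sum_sP_sX^s=0$ and $\mathbf 1^\top X\mathbf 1=0$. So (9) is at most

$$\delta n\bar a^2+2\delta n\ell\bar a^{2\ell}\le\tfrac3{32}2^{-d^c}.$$

Conversely, suppose some gain has $c_{\ell-1}\le1/4$. Below, $\Gamma$ denotes bounds of the form $2^{\mathrm{poly}}$ in the input length. They may change from line to line, and they depend neither on $\sigma$ nor on the gain.

The terms of (9) that involve $y_1$ alone give

$$|\mathbf 1^\top X\mathbf 1|\le\tfrac12,\qquad\|X\|_F\le1/\delta,\qquad\|X_s\|_F\le1/(\sigma\sqrt\delta).$$

Hence, for $0\le s\le\ell$, the coefficient of $y_0$ in $y_s$ is within $\Gamma/\sigma$ of $X^s$. The last term of (9) then gives $\|\sum_sP_sX^s\|\le\Gamma/\sigma$. Reading this row by row, with $e_q$ the standard basis vectors,

$$\|e_q^\top\pi_q(X)\|\le\Gamma/\sigma\quad\text{for every }q. \tag{10}$$

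By coprimality, there is a polynomial $f_q$ of degree less than $n\ell$ that is congruent to 1 modulo $\pi_q$ and to 0 modulo every other $\pi_{q'}$. Its coefficients solve a nonsingular integer linear system of polynomial size, so by Cramer's rule they are bounded by $\Gamma$. The same holds for its quotients on division by the monic polynomials $\pi_{q'}$.

Row $q'$ of $f_q(X)-e_qe_q^\top$ equals $e_{q'}^\top\pi_{q'}(X)$ times the corresponding quotient evaluated at $X$. So (10) yields

$$\|f_q(X)-e_qe_q^\top\|\le\Gamma/\sigma .$$

Since $X$ commutes with $f_q(X)$, it commutes with each $e_qe_q^\top$ up to an error $\Gamma/\sigma$. All off-diagonal entries of $X$ are therefore at most $\Gamma/\sigma$ in absolute value. Now (10) gives $|\pi_q(X_{qq})|\le\Gamma/\sigma$, so $X_{qq}$ is within $(\Gamma/\sigma)^{1/\ell}$ of a root of $\pi_q$.

For a large enough $\sigma=2^{\mathrm{poly}}$, the number $\mathbf 1^\top X\mathbf 1$ is within $1/4$ of the sum of these roots. That sum is then an integer of absolute value at most $3/4$. So it is zero, and the answer is yes. ∎

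### C.3 Making the last stage dominate

Replace $(A,B)$ by $(\omega A,\omega B)$. For a fixed gain this multiplies $c_t$ by $\omega^{2t}$. In terms of the original stage costs,

$$\frac{C_w(K)}{w_{\ell-1}\omega^{2\ell-2}}=c_{\ell-1}(K)+\sum_{t<\ell-1}\frac{w_t}{w_{\ell-1}}\,\omega^{-2(\ell-1-t)}c_t(K).$$

For the gain used in the yes case, every $c_t$ with $t<\ell$ is at most $\Gamma\sigma^4$. So some $\omega=2^{\mathrm{poly}}$ makes the last sum at most $\frac1{32}2^{-d^c}$.

The normalized optimum is then at most $2^{-d^c}/8$ if the answer is yes, and at least $1/4$ if it is no. An approximation within a factor $2^{d^c}$ distinguishes the two cases. ∎

## Appendix D. Analysis: nearly geometric weights

This section proves Proposition 6. The argument is the classical efficiency bound for least squares with misspecified weights (Watson, 1955).

Fix $x_0$. Consider the Hilbert space of sequences $\zeta=(x_t,u_t)_{t\ge0}$ with inner product $(\cdot,\cdot)$ determined by

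$$(\zeta,\zeta)=\sum_t\gamma^t(x_t^\top Qx_t+u_t^\top Ru_t).$$

The trajectories from $x_0$ in this space form an affine subspace. The gain $K_\gamma$ is optimal among all control sequences from every initial state (Anderson and Moore, 1990), so its trajectory $\zeta_*$ is the point of least norm. Hence $(\zeta,\zeta_*)=(\zeta_*,\zeta_*)$ for every such trajectory $\zeta$.

Let $W$ multiply the $t$-th entry by $w_t/\gamma^t\in[1,\kappa]$. By Cauchy–Schwarz,

$$(\zeta_*,\zeta_*)^2\le(\zeta,W\zeta)\,(\zeta_*,W^{-1}\zeta_*).$$

Also $W+\kappa W^{-1}\preceq(1+\kappa)I$, so the arithmetic–geometric mean inequality gives the Kantorovich bound

$$(\zeta_*,W\zeta_*)\,(\zeta_*,W^{-1}\zeta_*)\le\frac{(1+\kappa)^2}{4\kappa}(\zeta_*,\zeta_*)^2 .$$

Together these give

$$(\zeta_*,W\zeta_*)\le\frac{(1+\kappa)^2}{4\kappa}(\zeta,W\zeta).$$

Take $\zeta$ to be the trajectory of any gain of finite cost, and average over $x_0$. ∎
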